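# Spherical Sliced Fused Gromov Wasserstein Can Need More Samples than Both Uniform and Max Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical sliced fused Gromov Wasserstein (SSFG) averages one-dimensional costs over a von Mises-Fisher distribution with optimized location. Its concentration $\kappa$ interpolates between uniform slicing and max slicing. We show that this interpolation can be polynomially worse than both endpoints at telling distributions apart. We compare $n$ latent codes with the standard Gaussian prior on $\mathbb R^d$, using the squared ground cost and a fused parameter in $(0,1)$. The codes deviate from the prior along one unknown direction, with a density ratio bounded above and below, and the first mismatched moment has order $m\ge3$. For $\kappa=d^b$ with $1/2<b<1$ and $n\approx d^a$ with $a\ge2$, we find the exact exponent at which thresholding SSFG detects the deviation. As $b$ grows, it rises from $m-\frac12$ to $m-\frac12+\frac1m$ and then falls to $2$. Uniform slicing has exponent $m-\frac12$, and max slicing has exponent at most $2$. We also find, with its exact constant, the sample size at which the optimal location jumps from a single data point to the hidden direction.

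## 1 Introduction

A relational regularized autoencoder penalizes a discrepancy between its latent codes and a prior. Xu et al. [1] used the sliced fused Gromov Wasserstein discrepancy (SFG), which gives equal weight to all projections. Nguyen, Nguyen, Ho, Pham and Bui [2] argued that uniform weights dilute the informative directions, while the single best direction (max-SFG) discards too many. Their SSFG draws directions from the best von Mises-Fisher (vMF) distribution of concentration $\kappa$. They proved that it tends to SFG as $\kappa\to0$ and to max-SFG as $\kappa\to\infty$. We ask how much discriminative power the intermediate values of $\kappa$ provide when there really is one important direction.

The closest theory does not answer this question. High-dimensional estimation rates are known for sliced and max-sliced Wasserstein distances [3, 4, 5], and so are generalization bounds for learned slicing distributions [6]. Tran and Schreuder [7] prove minimax guarantees for a uniformly sliced test. Niles-Weed and Rigollet [3] study distributions that differ on a hidden subspace, a setting related to the moment-matching construction of [8]. For kernel tests, Yan and Zhang [9] relate the detectable moments to the orders of $n$ and $d$. To our knowledge, no detection threshold was known for an optimized vMF slicing distribution or for a sliced fused cost. Estimation rates alone cannot give these thresholds, because the statistic fluctuates far less than its mean.

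Our starting point is a known phenomenon: one observation can dominate an empirical fourth moment that is maximized over directions [10, 11]. Our control of large inner products through norms of submatrices follows [10]. The main new step is an expansion of SSFG near each data point, with an error smaller than the fluctuations of the statistic.

**Our contributions.** We work with a standard Gaussian prior, the alternatives of Section 2.2, a fixed $0<\beta<1$, and polynomial sample sizes $n\ge d^2$.

**1.** For $\kappa=d^b$ with $1/2<b<1$, we show that the optimal location has an all-or-nothing transition at an explicit sample size $n_c$. Below $n_c$ it points at one data point. Above $n_c$ it points at the hidden direction.

**2.** For the same concentrations, we determine the detection exponent of SSFG, with matching upper and lower bounds.

**3.** We determine the exponent of SFG and bound that of max-SFG. On a polynomial range of $\kappa$ and $n$, both endpoints succeed while SSFG has no asymptotic power. The mixture variant of [2], with a common concentration, has the same loss.

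**Organization.** Section 2 defines the discrepancy and the model. Section 3 states the results, and Section 4 concludes. All proofs are in the supplement.

**Notation.** We write $\gamma_d=\mathcal N(0,I_d)$ and $\gamma=\gamma_1$. The Hermite polynomials $\mathrm{He}_k$ are monic and orthogonal for $\gamma$. The law of $\langle\theta,X\rangle$ for $X\sim\mu$ is $\theta\sharp\mu$. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one.

## 2 Background

### 2.1 Spherical sliced fused Gromov Wasserstein

Fix $\beta\in(0,1)$. We use the squared ground cost, as in the experiments of [2]. For laws $\alpha,\alpha'$ on $\mathbb R$, let

$$D(\alpha,\alpha')=\min_{\pi}\ \mathbb E_\pi\big[(1-\beta)U^2+\beta\Delta^2\big],\qquad U=X-Y,\quad \Delta=(X-X')^2-(Y-Y')^2. \tag{1}$$

Here $(X,Y)$ and $(X',Y')$ are independent draws from a coupling $\pi$ of $\alpha$ and $\alpha'$. By the gluing lemma and Minkowski's inequality, $\sqrt D$ satisfies the triangle inequality.

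Let $\mathbb E_\epsilon$ denote expectation over $\theta\sim\mathrm{vMF}(\epsilon,\kappa)$, whose density on $\mathbb S^{d-1}$ is proportional to $e^{\kappa\langle\epsilon,\theta\rangle}$. For the empirical measure $\mu_n$ of $X_1,\dots,X_n$, put

$$F(\epsilon)=\mathbb E_\epsilon D(\theta\sharp\mu_n,\gamma),\qquad T_\kappa=\mathrm{SSFG}(\mu_n,\gamma_d;\beta,\kappa)=\max_{\epsilon\in\mathbb S^{d-1}}F(\epsilon). \tag{2}$$

Then $T_0$ is SFG. Taking $\theta=\epsilon$ gives max-SFG, which we denote by $T_\infty$.

### 2.2 One hidden direction

Fix a function $\psi$ such that $1+\psi$ lies between two positive constants. Assume that its Hermite expansion is $\psi=\sum_{k\ge m}\psi_k\mathrm{He}_k$, with $m\ge3$ and $\psi_m\ne0$. The codes $X_i$ are i.i.d. from $\mu$, where

$$\mathsf H_0:\ \mu=\gamma_d,\qquad\qquad \mathsf H_1:\ \mu(dx)=\big(1+\psi(\langle u,x\rangle)\big)\gamma_d(dx)$$

for an unknown unit vector $u$. Thus $\mu$ matches the moments of the prior below order $m$. An example with $m=3$ is $\psi(x)=\frac17(\sin x-\frac12e^{3/2}\sin2x)$. By rotation invariance, the law of $T_\kappa$ does not depend on $u$.

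**Definition 1.** A statistic $T$ *detects* if there are deterministic thresholds $y_d$ with $\mathbb P_0(T>y_d)\to0$ and $\mathbb P_1(T>y_d)\to1$. It is *blind* if $\sup_y|\mathbb P_0(T\le y)-\mathbb P_1(T\le y)|\to0$.

## 3 The discriminative power of spherical sliced fused Gromov Wasserstein

### 3.1 Where the optimal location points

Define

$$K=\psi_m^2\,(m-1)!\,(1-\beta+16\beta m),\qquad n_c=\frac{2\beta}{K}\,d^2\Big(\frac d\kappa\Big)^{2m-4}. \tag{3}$$

**Theorem 1.** *Fix $b\in(1/2,1)$, $a_0\ge2$ and $\eta\in(0,1)$. Let $\kappa=d^b$ and $d^2\le n\le d^{a_0}$. With high probability, the following hold for every maximizer $\hat\epsilon$ of $F$.*

*(a) Under $\mathsf H_0$, $T_\kappa=(2\beta+o(1))\kappa^4/(nd^2)$. Under $\mathsf H_1$,*

$$T_\kappa=(1+o(1))\max\Big\{\frac{2\beta\kappa^4}{nd^2},\ K\Big(\frac\kappa d\Big)^{2m}\Big\}.$$

*(b) Under $\mathsf H_0$, and under $\mathsf H_1$ with $n\le(1-\eta)n_c$, the vector $\hat\epsilon$ is within $o(1)$ of $\pm X_j/|X_j|$ for some $j$. In the second case, $\langle\hat\epsilon,u\rangle=o(1)$.*

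*(c) Under $\mathsf H_1$ with $n\ge(1+\eta)n_c$, we have $|\langle\hat\epsilon,u\rangle|=1-o(1)$.*

The proof is in Appendix B.1. The first term in (a) comes from aiming the vMF distribution at one data point. That point then projects to about $\kappa/\sqrt d$, and the relational cost raises this to the fourth power. The second term is the population value of SSFG, to leading order.

### 3.2 Detection thresholds

Below $n_c$, the hidden direction can still shift the value of $T_\kappa$ slightly. The next theorem determines when this shift is visible. Put

$$a^*(b)=\min\Big\{m-\tfrac12+4\big(b-\tfrac12\big),\ \ m-(2m-4)\big(b-\tfrac12\big)\Big\}. \tag{4}$$

For $1/2<b<1$, this number is greater than $2$.

**Theorem 2.** *Let $\kappa=d^b$ with $1/2<b<1$, and let $n=\lceil d^a\rceil$ with $a\ge2$. Then $T_\kappa$ is blind if $a<a^*(b)$ and detects if $a>a^*(b)$.*

**Theorem 3.** *Let $n=\lceil d^a\rceil$ with $a\ge2$.*

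*(a) $T_0$ is blind if $a<m-\frac12$ and detects if $a>m-\frac12$.*

*(b) $T_\infty$ detects if $a>2$.*

The proofs are in Appendices B.2 and B.3. Comparing the exponents gives the following.

**Corollary 1.** *Let $\kappa=d^b$ and $n=\lceil d^a\rceil$, where $\frac12<b<\frac12+\frac1{4m-8}$ and $m-\frac12<a<a^*(b)$. Then SFG and max-SFG both detect, and SSFG is blind. This range of $a$ is nonempty. It is widest at $b=\frac12+\frac1{4m}$, where $a^*(b)=m-\frac12+\frac1m$.*

For a hidden skewed direction ($m=3$), the thresholds are as follows.

| Concentration | Detection threshold for $n$ |
|---|---|
| $\kappa=0$ | $d^{5/2}$ |
| $\kappa=d^b$, $\ 1/2<b\le7/12$ | $d^{4b+1/2}$, increasing to $d^{17/6}$ |
| $\kappa=d^b$, $\ 7/12\le b<1$ | $d^{4-2b}$, decreasing to $d^2$ |
| $\kappa=\infty$ | at most $d^2$ |

The loss arises because a location aimed at a data point is almost orthogonal to $u$. It therefore receives a signal of order $d^{-m}$, as uniform slicing does. However, the random norm of that data point makes the statistic fluctuate more, by a factor of about $\kappa^4/d^2$.

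**Mixtures.** With a common concentration, the mixture objective of [2] is $\sum_i\alpha_iF(\epsilon_i)$. Its maximum equals $T_\kappa$. The results therefore hold for any number of components.

**Sorting.** The algorithm of [2] evaluates (1) by sorting, which need not be optimal for Gromov Wasserstein costs [12]. Our theorems concern the exact minimum. The proofs also apply unchanged if the increasing coupling replaces the optimal coupling throughout.

## 4 Conclusion

Interpolating between two slicing distributions does not interpolate between their sample complexities. In the model studied here, moderate concentration increases the population discrepancy and yet makes detection polynomially harder.

The results are asymptotic and concern a sample compared with the exact prior, using deterministic thresholds. They do not cover $0<\kappa\le\sqrt d$, finite $\kappa\ge d$, $\beta\in\{0,1\}$, or the two-sample statistic. They make no claim about the image quality reported in [2].

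---

# Supplement

Appendix A proves estimates for one slice and then for averages over slices. Appendix B derives the three theorems.

## A Auxiliary results

### A.1 Conventions and tools

Throughout, $d$ is large, $d^2\le n\le d^{a_0}$, and $L=\log n$. Positive constants $C,c$ depend only on the fixed parameters and may change between lines. We regard $\mathsf H_0$ as the case $\psi=0$, with $u$ arbitrary. Put

$$B=nd^{-m}\ \text{ under }\mathsf H_1,\qquad B=K=0\ \text{ under }\mathsf H_0.$$

For a random variable $\xi$, write $\xi\prec y$ or $\xi=O_\prec(y)$ if $\|\xi\|_p\le y(pL)^C$ for all $p\ge2$. Such bounds are stable under finite sums and products, conditional expectations, and maxima of $n$ variables. Markov's inequality with $p=2L$ shows that $\xi\prec y$ implies $|\xi|\le L^Cy$ with probability at least $1-n^{-2}$.

We use four known facts.

* **(T1)** For a locally Lipschitz function $g$ of a standard Gaussian vector, $\|g-\mathbb Eg\|_p\le C\sqrt p\,\||\nabla g|\|_p$ for $p\ge2$. If $g$ is 1-Lipschitz, then $\mathbb P(g-\mathbb Eg>y)\le e^{-y^2/2}$ [13, 14].
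* **(T2)** The operator norm of a $k\times d$ standard Gaussian matrix exceeds $\sqrt d+\sqrt k+y$ with probability at most $e^{-y^2/2}$ [15].
* **(T3)** The empirical measure $\hat\gamma$ of $n$ draws from $\gamma$ satisfies $\mathbb EW_2^2(\hat\gamma,\gamma)\le CL/n$ [16, Corollary 6.14].
* **(T4)** If a probability measure $e^{-V}$ on a compact manifold satisfies $\mathrm{Ric}+\nabla^2V\ge k>0$, then $\mathbb Ee^{g-\mathbb Eg}\le e^{\mathrm{Lip}(g)^2/(2k)}$ for Lipschitz $g$ [14].

Let $\kappa=d^b$ with $1/2<b<1$. Put

$$\omega=\langle\epsilon,\theta\rangle,\qquad\rho=\mathbb E_\epsilon\omega,\qquad t=\rho\sqrt d.$$

Applying (T4) with $k=d-2-\kappa\ge d/4$ gives

$$\mathbb E_\epsilon e^{\langle w,\theta-\rho\epsilon\rangle}\le e^{2|w|^2/d}\qquad(w\in\mathbb R^d). \tag{5}$$

Integration by parts on the sphere gives $(d-1)\rho=\kappa(1-\mathbb E_\epsilon\omega^2)$. Hence $\rho=(1+o(1))\kappa/d$ and $t=(1+o(1))d^{b-1/2}$. In particular, $t$ exceeds every fixed power of $L$.

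The eigenvalues of $\mathbb E_\epsilon\theta\theta^\top$ are $\mathbb E_\epsilon\omega^2$ and $(1-\mathbb E_\epsilon\omega^2)/(d-1)$, so they lie in $[c/d,\,Ct^2/d]$. For a vector-valued function $g(\theta)$, Cauchy–Schwarz in each row gives

$$\|\mathbb E_\epsilon[g\,\theta^\top]\|_F\le Ct\,d^{-1/2}(\mathbb E_\epsilon|g|^2)^{1/2}. \tag{6}$$

For $\kappa=0$ we set $(\rho,t)=(0,1)$, and for $\kappa=\infty$ we set $(\rho,t)=(1,\sqrt d)$. Then (5) and (6) still hold. In every case, $1\le t^2\le d\le\sqrt n$.

### A.2 The projected laws

Write $r=\langle u,\theta\rangle$, and let $Z,Z'$ be independent standard normal variables. The law $q_r=\theta\sharp\mu$ has mean zero and density $1+\psi^{[r]}$ with respect to $\gamma$, where

$$\psi^{[r]}(x)=\mathbb E\psi\big(rx+\sqrt{1-r^2}Z\big)=\sum_{k\ge m}\psi_kr^k\mathrm{He}_k(x).$$

Put $H=\mathrm{He}_{m-1}$ and $\lambda=\psi_mr^m$.

**Lemma 1.** *The increasing map $S_r$ that sends $\gamma$ to $q_r$ is $C$-Lipschitz, and*

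$$|S_r(x)-x-\lambda H(x)|\le C|r|^{m+1}(1+|x|)^C.$$

*Proof.* Let $\Phi$ and $\varphi$ be the normal distribution function and density, and suppose $1/A_0\le1+\psi\le A_0$. For $y=S_r(x)$, we have $\Phi(x)\le A_0\Phi(y)$ and $1-\Phi(x)\le A_0(1-\Phi(y))$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. Therefore $\varphi(x)\le A_0\varphi(y)$, which gives $S_r'\le A_0^2$.

For $|r|\le1/2$, differentiating the Gaussian kernel gives $|\partial_r^{m+1}\psi^{[r]}(x)|\le C(1+|x|)^{m+1}$. Expand in $r$ and integrate over the nearer tail to obtain

$$q_r((-\infty,y])=\Phi(y)-\lambda H(y)\varphi(y)+O\big(|r|^{m+1}(1+|y|)^{m+1}\varphi(y)\big).$$

Suppose $|r|(1+|x|)^{2m+4}\le c$, and set $y_\pm=x+\lambda H(x)\pm C_1|r|^{m+1}(1+|x|)^{2m}$. For $C_1$ large and $c$ small, Taylor expansion at $x$ shows that the last display is below $\Phi(x)$ at $y_-$ and above it at $y_+$. Hence $y_-\le S_r(x)\le y_+$. For all other $(x,r)$, the claim follows from $|S_r(x)|\le C(1+|x|)$ by enlarging $C$. ∎

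We construct the data matrix $\mathbf X$, with rows $X_i$, from a standard Gaussian matrix by applying $S_1$ to the $u$-coordinate of each row. This couples the two hypotheses. It also shows that (T1) holds, with other constants, for $\mathbf X$ and for samples from $q_r$.

For $z\in\mathbb R^n$, let $\alpha_z=\frac1n\sum_i\delta_{z_i}$ and $W_\alpha(z)=nW_2^2(\alpha_z,\alpha)$. Write $W=W_\gamma$. The function $\sqrt{W_\alpha}$ is 1-Lipschitz. For $z\sim q_r^{\otimes n}$, Lemma 1, (T1) and (T3) give

$$\mathbb EW_{q_r}(z)\le CL,\qquad W_{q_r}(z)\prec1,\qquad nW_2^2(q_r,\gamma)\le CB(dr^2)^m. \tag{7}$$

For a polynomial $P$, let $\Pi_P$ be the polynomial with $\mathbb E\Pi_P(Z)=0$ and

$$\Pi_P'(x)=(1-\beta)P(x)+8\beta\,\mathbb E\big[(x-Z)^2(P(x)-P(Z))\big].$$

We have $\mathbb EH=\mathbb E[ZH]=0$, $\mathbb EH^2=(m-1)!$ and $\mathbb E[Z^2H^2]=(2m-1)(m-1)!$. Consequently,

$$\begin{aligned}K_0:=\mathbb E[H\Pi_H']&=(1-\beta)\mathbb EH^2+4\beta\,\mathbb E\big[(Z-Z')^2(H(Z)-H(Z'))^2\big]\\&=(m-1)!\,(1-\beta+16\beta m).\end{aligned} \tag{8}$$

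Thus $K_0\lambda^2=Kr^{2m}$.

**Lemma 2.** *$D(q_r,\gamma)=Kr^{2m}+O(|r|^{2m+1})$.*

*Proof.* The coupling $X=S_r(Y)$, Lemma 1 and (8) give the upper bound. An optimal coupling therefore has $\|U\|_2\le C|r|^m$. By Hölder's inequality, $U^2$ times any fixed polynomial in $X,Y,X',Y'$ has expectation $O(\|U\|_2^{3/2})=O(|r|^{m+1})$.

Consider the random vectors

$$\mathbf v=\big(\sqrt{1-\beta}\,U,\ \sqrt\beta\,\Delta\big),\qquad \mathbf w=\big(\sqrt{1-\beta}\,H(Y),\ 2\sqrt\beta\,(Y-Y')(H(Y)-H(Y'))\big).$$

Their squared $L^2$ norms are $D(q_r,\gamma)$ and $K_0$. With $U'=X'-Y'$, we have $\Delta=2(Y-Y')(U-U')+(U-U')^2$. Each of the following equalities holds up to $O(|r|^{m+1})$:

$$\mathbb E_\pi\langle\mathbf v,\mathbf w\rangle=\mathbb E_\pi[U\Pi_H'(Y)]=\mathbb E_\pi[\Pi_H(X)-\Pi_H(Y)]=\mathbb E\Pi_H(S_r(Z))=\lambda K_0.$$

Cauchy–Schwarz now gives the lower bound. ∎

### A.3 Estimates for one slice

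Put $f_\alpha(z)=nD(\alpha_z,\alpha)$ and $f=f_\gamma$. We represent a coupling by a pair $(J,Y)$, where $J$ is uniform on $\{1,\dots,n\}$ and $X=z_J$. If $Y\sim q_r$, its Gaussian tails give $\mathbb E_\pi[|Y|^k\mid J=i]\le C_kL^{k/2}$ for every coupling. Note also that $q_0=\gamma$.

**Lemma 3.** *Let $\alpha=q_r$ and $M\ge L$. Suppose $|z_i|\le M$ outside an index set $\mathcal O$, and put $N=\sum_{i\in\mathcal O}(1+z_i^2)$. Then*

$$f_\alpha(z)\le2\beta\sum_{i\in\mathcal O}z_i^4+CM^4(1+N^2/n)\big(1+W_\alpha(z)+N\big).$$

*Proof.* Use the increasing coupling, for which $n\mathbb E_\pi U^2=W_\alpha$. If $J,J'\notin\mathcal O$ and $|Y|,|Y'|\le M$, then $|\Delta|\le4M|U-U'|$. The other pairs with $J,J'\notin\mathcal O$ contribute $O(1)$ to $n\mathbb E_\pi\Delta^2$, by the Gaussian tail bound.

The remaining pairs contribute at most

$$2\sum_{i\in\mathcal O}\mathbb E_\pi\big[(z_i-X')^4+(Y-Y')^4\mid J=i\big].$$

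The fourth moment of $X'$ is at most $M^4+N^2/n$, and its mean satisfies $|\bar z|\le\sqrt{W_\alpha/n}$. Expanding $(z_i-X')^4$ bounds the display by

$$2\sum_{i\in\mathcal O}z_i^4+8N^{3/2}\sqrt{W_\alpha/n}+CNM^4(1+N^2/n).$$

Finally, $N^{3/2}\sqrt{W_\alpha/n}\le(W_\alpha+N)(1+N^2/n)$. ∎

The function $f$ is a minimum of polynomials with bounded coefficients, so it is locally Lipschitz. Along any line, its derivative agrees almost everywhere with that of the cost of a frozen optimal coupling. We denote the partial derivatives of that frozen cost by

$$\partial_if=\mathbb E_\pi\big[2(1-\beta)U+8\beta\Delta(X-X')\mid J=i\big]. \tag{9}$$

They equal the true partial derivatives wherever those exist. By antisymmetry, $\sum_i\partial_if=2(1-\beta)\sum_iz_i$. Write $\nabla_-f=(\partial_if)_{i\ge2}$.

The next lemma is deterministic and allows the first coordinate to be large.

**Lemma 4.** *Let $\Lambda=\Lambda(z)=L+|z_1|/t+\max_{i\ge2}|z_i|+\sqrt{W(z)}/t$. Then*

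$$|f-2\beta z_1^4|\le\Lambda^Ct^2,\qquad|\partial_1f-8\beta z_1^3|\le\Lambda^Ct,\qquad|\nabla_-f|\le\Lambda^Ct.$$

*For each fixed polynomial $P$,*

$$\Big|\sum_{i\ge2}P(z_i)\partial_if-2\sum_{i\ge2}\Pi_P(z_i)\Big|\le\Lambda^Ct^3. \tag{10}$$

*Proof.* In this proof, $O(\cdot)$ hides powers of $\Lambda$. Lemma 3 with $\mathcal O=\{1\}$ gives $f\le2\beta z_1^4+O(t^2)$. Also $\bar z=O(t/\sqrt n)=O(1/t)$.

Take an optimal coupling. The pairs in which exactly one of $J,J'$ equals $1$ contribute to $f$ at least

$$2\beta\,\mathbb E_\pi\big[(z_1-X')^4-2(z_1-X')^2(Y-Y')^2\mid J=1\big]\ge2\beta(z_1-\bar z)^4-O(t^2)\ge2\beta z_1^4-O(t^2).$$

This proves the first bound. All other contributions to $f$ are nonnegative, so

$$n\mathbb E_\pi U^2+n\mathbb E_\pi[\Delta^2;\,J,J'\ne1]=O(t^2). \tag{11}$$

By (9), $\partial_1f=8\beta\,\mathbb E_\pi(z_1-X')^3+O(t)=8\beta z_1^3+O(t)$. For $i\ge2$, the event $J'=1$ contributes $O(t^3/n)$ to (9). These contributions form a vector of norm $O(t^3/\sqrt n)=O(t)$. The rest of $\nabla_-f$ has norm $O(t)$, by (11) and Jensen's inequality.

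It remains to prove (10). The event $J'=1$ contributes $O(t^3)$ to its first sum. On $J,J'\ne1$, substitute

$$\Delta=2(X-X')(U-U')-(U-U')^2.$$

The quadratic term contributes $O(t^2)$ by (11). After symmetrization, the first sum in (10) equals

$$2(1-\beta)n\,\mathbb E_\pi[UP(X);J\ne1]+16\beta n\,\mathbb E_\pi\big[U(X-X')^2(P(X)-P(X'));J,J'\ne1\big]+O(t^3).$$

By (11), each moment $\mathbb E_\pi[X'^k;J'\ne1]$ is within $O(t/\sqrt n)$ of $\mathbb EZ^k$, and $n\mathbb E_\pi|U|=O(t\sqrt n)$. Replacing $X'$ by $Z$ therefore costs $O(t^2)$ and leaves $2n\,\mathbb E_\pi[U\Pi_P'(X);J\ne1]$.

Next replace $U\Pi_P'(X)$ by $\Pi_P(X)-\Pi_P(Y)$. The Taylor remainder costs $O(t^2)$, by (11) on $|Y|\le L$ and by the Gaussian tail elsewhere. Finally,

$$n\,\mathbb E_\pi[\Pi_P(Y);J\ne1]=-\mathbb E_\pi[\Pi_P(Y)\mid J=1]=O(1).$$

This proves (10). ∎

Let $Z_2,\dots,Z_n$ be independent standard normal variables, and define

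$$G_r(\tau)=\mathbb Ef\big(\tau,S_r(Z_2),\dots,S_r(Z_n)\big),\qquad G=G_0.$$

The function $G$ is the same under both hypotheses. By (7) and Lemma 4, $G^\circ(\tau)=G(\tau)-2\beta\tau^4$ satisfies

$$|G^\circ(\tau)|+t\,|(G^\circ)'(\tau)|\le L^Ct^2(1+|\tau|/t)^C\quad\text{for almost every }\tau. \tag{12}$$

**Lemma 5.** *Let $B\le1$. Let $\tau\prec t$ and $r\prec d^{-1/2}$ be random and jointly independent of the $Z_i$. Then $z=(\tau,S_r(Z_2),\dots,S_r(Z_n))$ has $\Lambda(z)\prec1$, and*

$$G_r(\tau)-G(\tau)=Knr^{2m}+O_\prec\big(t\sqrt{B/d}+t^3d^{-3/2}\big).$$

*Proof.* For $\sigma$ between $0$ and $\lambda$, put $z^\sigma=(\tau,(Z_i+\sigma H(Z_i))_{i\ge2})$. Changing one coordinate in (7) gives $\Lambda(z^0)\prec1$. Under $\mathsf H_0$ there is nothing more to prove.

Under $\mathsf H_1$, Lemma 1 gives $|z^\lambda-z^0|\prec\sqrt B$ and $|z-z^\lambda|\prec\sqrt{B/d}$. Since $\Lambda$ is 3-Lipschitz, $\Lambda\prec1$ uniformly on both segments. Lemma 4 then gives $f(z)-f(z^\lambda)\prec t\sqrt{B/d}$.

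Along the first segment, for almost every $\sigma$,

$$\frac d{d\sigma}f(z^\sigma)=\sum_{i\ge2}H(Z_i)\partial_if=\sum_{i\ge2}H(z_i^\sigma)\partial_if+O_\prec(t)=2\sum_{i\ge2}\Pi_H(z_i^\sigma)+O_\prec(t^3).$$

By (8), $\mathbb E\Pi_H(Z+\sigma H(Z))=\sigma K_0+O(\sigma^2)$. Integrating in $\sigma$ and averaging over the $Z_i$ gives

$$(n-1)K_0\lambda^2+O_\prec(t^3d^{-m/2}+nd^{-3m/2}).$$

The claim follows because $m\ge3$ and $n\le d^m$. ∎

**Covariance of two slices.** Fix $\theta,\theta'$ and a set of rows of $\mathbf X$. Their projections can be written as

$$z=rA+\sqrt{1-r^2}\,\zeta,\qquad z'=r'A+\sqrt{1-r'^2}\,\zeta'.$$

Here $A$ collects the $u$-coordinates. The vectors $\zeta,\zeta'$ are standard Gaussian and independent of $A$. Their coordinatewise correlation $\varrho$ satisfies $|\varrho|\le2|\langle\theta,\theta'\rangle|+4(r^2+r'^2)$.

Let $g,g'$ be locally Lipschitz functions with polynomially bounded gradients. Put $g_j(A)=\mathbb E_\zeta[g(z)\mathrm{He}_j(\zeta)]$, where $\mathrm{He}_j(\zeta)$ is the $j$th Hermite tensor, and define $g_j'$ likewise. Hermite expansion given $A$ yields

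$$\mathrm{Cov}(g(z),g'(z'))=\mathrm{Cov}(g_0,g_0')+\sum_{j\ge1}\frac{\varrho^j}{j!}\,\mathbb E\langle g_j,g_j'\rangle. \tag{13}$$

The terms with $j\ge k$ total at most $|\varrho|^k(\mathrm{Var}\,g\ \mathrm{Var}\,g')^{1/2}$ in absolute value. Since $\nabla_Ag_j=r\,\mathbb E_\zeta[\nabla g\otimes\mathrm{He}_j]$, (T1) for $A$ and Bessel's inequality give

$$\mathbb E|g_j-\mathbb Eg_j|^2\le C_j\,r^2\,\mathbb E|\nabla g|^2. \tag{14}$$

### A.4 A bound at every location

Put $e_j=X_j/|X_j|$ and $s=\langle\epsilon,u\rangle$. For $\kappa>0$, define

$$\mathcal O(\epsilon)=\{i:\rho|\langle X_i,\epsilon\rangle|>L/2\},\qquad Q(\epsilon)=\sum_{i\in\mathcal O(\epsilon)}\langle X_i,\epsilon\rangle^4.$$

With high probability, for all $i\ne j$ and all nonempty sets $\mathcal I$ of rows,

$$\big||X_i|-\sqrt d\big|+|\langle X_i,u\rangle|+|\langle X_i,e_j\rangle|\le C\sqrt L,\qquad\|\mathbf X_{\mathcal I}\|_{\rm op}\le\sqrt d+C\sqrt{|\mathcal I|L}. \tag{15}$$

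Under $\mathsf H_0$, this follows from (T1), (T2) and union bounds. Passing to $\mathsf H_1$ changes only the $u$-coordinates, which remain $O(\sqrt L)$. Thus (15) persists, and each $|X_i|$ changes by at most $CL/\sqrt d$.

**Lemma 6.** *Let $\kappa=d^b$ or $\kappa=\infty$. With high probability, for every $\epsilon$,*

$$n\,\mathbb E_\epsilon D(\theta\sharp\mu_n,\theta\sharp\mu)\le2\beta\rho^4Q(\epsilon)+L^Ct^2, \tag{16}$$

$$nF(\epsilon)\le2\beta\rho^4Q(\epsilon)+L^C\big(t^2+B+Bt^{2m}s^{2m}\big), \tag{17}$$

$$Q(\epsilon)\le(1+o(1))\min\Big\{d^2(1-s^2)^2,\ d\max_i\langle X_i,\epsilon\rangle^2\Big\}. \tag{18}$$

*If $\epsilon$ makes an angle $\delta\le1/2$ with some $e_j$, then also*

$$Q(\epsilon)\le|X_j|^4-cd^2\delta^2. \tag{19}$$

*Proof.* Work on the event (15). Suppose that $v$ is a unit vector and $|\langle X_i,v\rangle|\le C\sqrt L$ on a set $\mathcal I\subset\mathcal O(\epsilon)$. Put $y^2=\sum_{i\in\mathcal I}\langle X_i,\epsilon\rangle^2$, so that $|\mathcal I|\le4y^2/L^2$. Splitting $\epsilon$ along $v$ and $v^\perp$ gives

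$$y\le\sqrt{d(1-\langle\epsilon,v\rangle^2)}+Cy/\sqrt L,\qquad\text{hence}\qquad y^2\le(1+o(1))\,d\,(1-\langle\epsilon,v\rangle^2).$$

The choice $v=u$, $\mathcal I=\mathcal O(\epsilon)$ proves (18). The choice $v=e_j$, $\mathcal I=\mathcal O(\epsilon)\setminus\{j\}$ gives $Q\le|X_j|^4\cos^4\delta+(1+o(1))d^2\sin^4\delta$, which proves (19).

Now let $z=\mathbf X\theta$ with $\theta\sim\mathrm{vMF}(\epsilon,\kappa)$. By (5), each $z_i-\rho\langle X_i,\epsilon\rangle$ is centered and sub-Gaussian with a bounded constant. All of them are at most $L/2$ in absolute value, except with probability $2ne^{-cL^2}$. This exception is negligible because $f_\alpha(z)\le Cnd^2$.

Outside the exception, Lemma 3 applies with $M=L$, $\mathcal O=\mathcal O(\epsilon)$ and $N\le Ct^2$. Moreover,

$$\mathbb E_\epsilon z_i^4\le\rho^4\langle X_i,\epsilon\rangle^4+C(1+\rho^2\langle X_i,\epsilon\rangle^2).$$

For both $\alpha=q_r$ and $\alpha=\gamma$, we obtain

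$$\mathbb E_\epsilon f_\alpha(z)\le2\beta\rho^4Q(\epsilon)+CL^4\big(t^2+\mathbb E_\epsilon W_\alpha(z)\big).$$

For fixed $\epsilon$, the quantity $(\mathbb E_\epsilon W_{q_r}(\mathbf X\theta))^{1/2}$ has mean at most $C\sqrt L$ by (7). It is $Ct/\sqrt d$-Lipschitz in $\mathbf X$. By (T1), it is at most $Ct\sqrt L$ simultaneously on a $1/n$-net of at most $(3n)^d$ locations, with high probability. Coupling the vMF distributions by rotations shows that it is $C\sqrt{nL}$-Lipschitz in $\epsilon$. The bound therefore holds at every location, which proves (16).

For (17), use the last bound in (7) together with $\mathbb E_\epsilon(dr^2)^m\le C(1+t^{2m}s^{2m})$. ∎

### A.5 The expansion near a data point

Let $\kappa=d^b$, and define the deterministic function $\Psi(R)=\mathbb E_\epsilon G(R\omega)$. It does not depend on $\epsilon$ or on the hypothesis. By (5) and (12), for $|R-\sqrt d|\le L$,

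$$\Psi(R)\ge2\beta\rho^4R^4-L^Ct^2,\qquad\Psi'(R)=(8\beta+o(1))\,t^4/\sqrt d. \tag{20}$$

The error in the next lemma is smaller than this slope by a factor of about $t$.

**Lemma 7.** *Let $\kappa=d^b$ and $B\le1$, and fix $C_0\ge0$. With high probability, for every $j$,*

$$nF(e_j)\ge\Psi(|X_j|)+cB-L^Ct^3/\sqrt d, \tag{21}$$

*and for every $\epsilon$ at an angle $\delta\le L^{C_0}/t$ from $e_j$,*

$$nF(\epsilon)\le\Psi(|X_j|)+L^C\big(B+t^3/\sqrt d\big). \tag{22}$$

*The constants in (21) do not depend on $C_0$.*

*Proof.* Condition on a value of $X_1$ that satisfies the bounds on $|X_1|$ and $\langle X_1,u\rangle$ in (15). It suffices to prove the claims for $j=1$ with failure probability $O(n^{-2})$. Write $R=|X_1|$ and $e=e_1$, and let $\mathbf X_-$ consist of the other rows.

Draw $\theta\sim\mathrm{vMF}(e,\kappa)$ independently of $\mathbf X_-$, and put $\tau=\langle X_1,\theta\rangle$. By (5), $\tau-\rho R\prec1$ and $r\prec d^{-1/2}$. Lemma 5 applies, so $\Lambda(\mathbf X\theta)\prec1$ and $|\nabla_-f|\prec t$. Define $\xi$ by the decomposition

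$$f(\mathbf X\theta)=2\beta\tau^4+G^\circ(\tau)+\big[G_r(\tau)-G(\tau)\big]+\xi(\theta). \tag{23}$$

Given $\theta$, the variable $\xi$ is centered. Hence (T1) gives $\xi\prec t$.

*Step 1: two averages of $\xi$.* Let $\theta_\perp$ be the projection of $\theta$ onto $e^\perp$, and put $\Gamma=\sqrt d\,\mathbb E_e[\xi\theta_\perp]$. We claim that

$$\mathbb E_e\xi\prec t^2/\sqrt d,\qquad|\Gamma|^2\prec t^4/\sqrt d. \tag{24}$$

The gradient of $\mathbb E_e\xi$ in $\mathbf X_-$ is $\mathbb E_e[\nabla_-f\,\theta^\top]$, so (6) and (T1) give the first bound. Similarly, for every unit $w\perp e$, (5) and (6) bound the gradient of $\langle w,\Gamma\rangle$ by $Ctd^{-1/2}(\mathbb E_e|\nabla_-f|^4)^{1/4}$. Therefore $|\Gamma|-\mathbb E|\Gamma|\prec t^2/\sqrt d$.

For an independent copy $\theta'$ of $\theta$,

$$\mathbb E|\Gamma|^2=d\,\mathbb E\Big[\langle\theta_\perp,\theta_\perp'\rangle\,\mathrm{Cov}\big(\xi(\theta),\xi(\theta')\mid\theta,\theta'\big)\Big].$$

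Since $\langle\theta_\perp,\theta_\perp'\rangle\prec d^{-1/2}$, it suffices to show that the covariance is $O_\prec(t^4/d)$.

Apply (13) to $g=f(\tau,\cdot)$ and $g'=f(\tau',\cdot)$, with expectations conditional on $\theta,\theta'$. The coordinates of $\mathbb E\nabla g$ are equal by symmetry. Their sum is $2(1-\beta)\tau-\mathbb E\partial_1f\prec t^3$. Gaussian integration by parts therefore gives

$$|\mathbb Eg_1|^2\le|\mathbb E\nabla g|^2\prec t^6/n\le t^4/d.$$

By (14), $\mathrm{Var}\,g_0\prec t^2/d$ and $\mathbb E|g_1|^2\prec t^4/d$. By (5), $\varrho\prec t^2/d+d^{-1/2}$. The terms with $j\ge2$ in (13) thus total $O_\prec(t^6/d^2+t^2/d)=O_\prec(t^4/d)$. This proves (24).

*Step 2: moving the location.* Write $\epsilon=e\cos\delta+w\sin\delta$ with a unit vector $w\perp e$, and put $x=t\delta\le L^{C_0}$. The density of $\mathrm{vMF}(\epsilon,\kappa)$ relative to $\mathrm{vMF}(e,\kappa)$ is $\exp V$, where

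$$V=\kappa\sin\delta\,\langle w,\theta\rangle-\kappa(1-\cos\delta)\langle e,\theta\rangle.$$

Let $\|\cdot\|_{p,e}$ be the $L^p$ norm under $\mathbb E_e$. By (5), $\mathbb E_e\exp(2V)\le\exp(Cx^2)$ and $\|V\|_{p,e}\le Cx(x+\sqrt p)$.

Fix $p=2+L^{2C_0}$. Hölder's inequality and interpolation between $L^1$ and $L^2$ give, for every function $h$,

$$\mathbb E_\epsilon|h|\le\|h\|_{p,e}\,\|\exp V\|_{2,e}^{2/p}\le C\|h\|_{p,e}. \tag{25}$$

Take $h=G^\circ(\tau)-G^\circ(\rho R)+\xi$. By (12), $h\prec t$, so $\|h\|_{2p,e}\le L^Ct$ outside an event of probability $n^{-2}$. Functions of $\tau$ are orthogonal to $\theta_\perp$, so $\sqrt d\,\mathbb E_e[h\theta_\perp]=\Gamma$.

The second term of $V$ has $L^2$ norm at most $Cx^2$. Using $|\exp V-1-V|\le V^2(1+\exp V)$ and (25), we obtain, for all these $\epsilon$ at once,

$$|\mathbb E_\epsilon h-\mathbb E_eh|\le Cx|\Gamma|+L^Ctx^2. \tag{26}$$

*Step 3: the other terms of (23).* By Lemma 5 and (25),

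$$\mathbb E_\epsilon[G_r(\tau)-G(\tau)]=Kn\,\mathbb E_\epsilon r^{2m}+O(L^Ct^3/\sqrt d).$$

The main term is at most $L^CB$. It is at least $cB$, because $\mathbb E_\epsilon r^2\ge c/d$. Taking $\epsilon=e$ in (23) and using (24) proves (21). This case needs no change of measure, so it does not involve $C_0$.

Under $\mathbb E_\epsilon$, we have $\langle e,\theta\rangle=\omega\cos\delta+v\sin\delta$, where $v$ is symmetric given $\omega$ and $\mathbb Ev^4\le C/d^2$. Expanding the fourth power gives

$$\mathbb E_\epsilon\tau^4\le\mathbb E_e\tau^4-R^4\sin^2\delta\,(\rho^4-C\rho^2/d)\le\mathbb E_e\tau^4-ct^2x^2.$$

Together with (23), (24) and (26), this yields

$$nF(\epsilon)\le\Psi(R)-ct^2x^2+L^Ctx^2+Cx|\Gamma|+L^C\big(B+t^3/\sqrt d\big).$$

Since $L^Ct=o(t^2)$, the three terms containing $x$ total at most $C|\Gamma|^2/t^2\le L^Ct^2/\sqrt d$. This proves (22). ∎

## B Proofs of the main results

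### B.1 Proof of Theorem 1

Put $\mathsf n=\sqrt{2\beta}\,t^2$ and $\mathsf s=\sqrt{Kn}\,\rho^m$. Under $\mathsf H_1$, we have $\mathsf s^2/\mathsf n^2=(1+o(1))n/n_c$. Under $\mathsf H_0$, we have $\mathsf s=0$.

Lemma 2 and (5) give $n\mathbb E_\epsilon D(q_r,\gamma)=\mathsf s^2(s^{2m}+o(1))$, uniformly in $\epsilon$. Apply the triangle inequality for $\sqrt D$, then (16) and (18). With high probability, for all $\epsilon$,

$$\begin{aligned}\sqrt{nF(\epsilon)}&\le\mathsf n\,\frac{\sqrt{Q(\epsilon)}}d+\mathsf s\,|s|^m+o(\mathsf n+\mathsf s)\\&\le\mathsf n\,(1-s^2)+\mathsf s\,s^2+o(\mathsf n+\mathsf s).\end{aligned} \tag{27}$$

Since $Q(u)=0$, the reverse triangle inequality gives $\sqrt{nF(u)}\ge\mathsf s-o(\mathsf n+\mathsf s)$. If $B\le1$, then (20) and (21) give $\sqrt{nF(e_1)}\ge(1-o(1))\mathsf n$. If $B>1$, then $\mathsf s/\mathsf n\ge ct^{m-2}\to\infty$. In both cases,

$$\sqrt{nT_\kappa}=(1+o(1))\max(\mathsf n,\mathsf s),$$

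which is (a).

In case (c), $\mathsf s\ge(1+c)\mathsf n$, so (27) forces $s^2\to1$ at every maximizer. In case (b), $\mathsf s\le(1-c)\mathsf n$, so (27) forces $s\to0$ and then $Q(\hat\epsilon)\ge(1-o(1))d^2$. By (18) and (15), $\max_j|\langle e_j,\hat\epsilon\rangle|\to1$. ∎

### B.2 Proof of Theorem 2

Let $a_1$ and $a_2$ be the two entries of the minimum in (4), and note that $a_2<m$. Then

$$a<a_1\ \Rightarrow\ B\le d^{-c}\,t^4/\sqrt d,\qquad\qquad a<a_2\ \Rightarrow\ Bt^{2m}\le d^{-c}\,t^4.$$

Put $R_*=\max_j|X_j|$. We first show that under $\mathsf H_0$, and under $\mathsf H_1$ with $a<a_2$, with high probability

$$|nT_\kappa-\Psi(R_*)|\le L^C\big(B+t^3/\sqrt d\big). \tag{28}$$

The function $F$ is even. By Theorem 1(b), some maximizer $\hat\epsilon$ therefore makes an angle $\delta=o(1)$ with some $e_j$. By (15), $|\langle\hat\epsilon,u\rangle|\le\delta+C\sqrt{L/d}$. Hence (17) and (19) give

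$$nT_\kappa\le2\beta\rho^4|X_j|^4-ct^4\delta^2+L^C\big(t^2+d^{-c}t^4\delta^2\big).$$

On the other hand, (20) and (21) give

$$nT_\kappa\ge nF(e_j)\ge2\beta\rho^4|X_j|^4-L^Ct^2.$$

It follows that $t\delta\le L^{C_0}$ for a constant $C_0$, so (22) applies to $\hat\epsilon$. Since $\Psi$ is increasing on $|R-\sqrt d|\le L$, this proves the upper bound in (28). The lower bound is (21) for the row of largest norm.

**Blindness.** Let $a<a^*(b)$. The right side of (28) is then at most $d^{-c}t^4/\sqrt d$. Let $R_*^0$ be the largest norm under $\mathsf H_0$. In our coupling, the largest norm under $\mathsf H_1$ differs from it by at most $CL/\sqrt d$. By the slope estimate in (20), under both hypotheses and with high probability,

$$\Psi(R_*^0-d^{-c})\le nT_\kappa\le\Psi(R_*^0+d^{-c}). \tag{29}$$

It remains to bound the density of $R_*^0$. Let $\chi$ and $\bar\chi$ be the density and survival function of the norm of a standard Gaussian vector in $\mathbb R^d$. For $|y-\sqrt d|\le L+1$,

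$$|(\log\chi)'(y)|=|(d-1)/y-y|\le CL.$$

Thus $\bar\chi(y)\ge c\chi(y)/L$ for $|y-\sqrt d|\le L$. On this interval, the density of $R_*^0$ satisfies

$$n\chi(1-\bar\chi)^{n-1}\le\chi/\bar\chi\le CL.$$

Fix any threshold. On the event (29), the two coupled statistics can fall on different sides of it only if $R_*^0$ lies in a fixed interval of length $2d^{-c}$. This has probability $o(1)$, uniformly in the threshold. Hence $T_\kappa$ is blind.

**Detection.** If $a>a_2$, then $n/n_c\to\infty$. By Theorem 1(a), the threshold $4\beta\kappa^4/(nd^2)$ separates the hypotheses.

Otherwise $a_1<a\le a_2$, so $d^ct^4/\sqrt d\le B\le1$. Under $\mathsf H_0$, (15), (20) and (28) give, with high probability,

$$nT_\kappa\le\Psi(\sqrt d)+L^Ct^4/\sqrt d.$$

Under $\mathsf H_1$, (15), (20) and (21) give, with high probability,

$$nT_\kappa\ge\Psi(\sqrt d)+cB-L^Ct^4/\sqrt d.$$

The threshold $(\Psi(\sqrt d)+cB/2)/n$ separates the hypotheses. ∎

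### B.3 Proof of Theorem 3

**Part (b).** For $\kappa=\infty$, (16) and (18) give, with high probability,

$$\max_\theta D(\theta\sharp\mu_n,\theta\sharp\mu)\le Cd^2/n\to0.$$

Therefore $T_\infty\to0$ in probability under $\mathsf H_0$. Under $\mathsf H_1$, the triangle inequality gives $T_\infty\ge D(q_1,\gamma)-o(1)$. Here $D(q_1,\gamma)\ge(1-\beta)W_2^2(q_1,\gamma)$ is a positive constant.

**Part (a) for $a>m$.** Now $\theta$ is uniform and $t=1$. Lemma 3 with $\mathcal O=\emptyset$ and $M=L+\max_i|z_i|$, together with (7), gives

$$n\mathbb E_\theta D(\theta\sharp\mu_n,\theta\sharp\mu)\prec1.$$

Under $\mathsf H_1$, Lemma 2 gives $n\mathbb E_\theta D(q_r,\gamma)\ge cB\ge d^c$. The triangle inequality proves detection.

**Part (a) for $a\le m$.** Apply Lemma 5 with $\tau=\langle X_1,\theta\rangle$. By (12) and Lemma 1, $G(S_r(Z))-G(Z)\prec d^{-m/2}$. Writing $\mathbb E_0$ and $\mathbb E_1$ for expectations under the two hypotheses, and $B=nd^{-m}$, we obtain

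$$\mathbb E_1[nT_0]-\mathbb E_0[nT_0]=Kn\,\mathbb Er^{2m}+O\big(L^C(\sqrt{B/d}+d^{-3/2})\big). \tag{30}$$

The main term lies between $cB$ and $CB$.

Lemma 4 gives $|\nabla f|\prec1$. By (6) and (T1), $nT_0-\mathbb E[nT_0]\prec d^{-1/2}$ under each hypothesis. If $a>m-\frac12$, the shift (30) dominates these fluctuations, so $T_0$ detects.

Finally, let $a<m-\frac12$. The shift (30) is then $o(d^{-1/2})$. The function $g(z)=f(z)-(1-\beta)n\bar z^2$ is invariant under permutations and common shifts of the coordinates. With $\bar X=\frac1n\sum_iX_i$,

$$nT_0=(1-\beta)\frac{n|\bar X|^2}d+\mathbb E_\theta g(\mathbf X\theta). \tag{31}$$

We show that the last term has variance $o(1/d)$ under both hypotheses. This variance is the average of (13), applied to all $n$ rows, over independent uniform $\theta,\theta'$. We may restrict to $|r|,|r'|\le1/2$, whose complement has exponentially small probability. We have $r,\varrho\prec d^{-1/2}$ and $|\nabla g|\prec1$.

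The two invariances imply $\mathbb E\nabla g=0$, so $\mathbb Eg_1=0$. By (14), $\mathbb E|g_1|^2\prec1/d$. Since $\nabla_Ag_0=rg_1/\sqrt{1-r^2}$, (T1) then gives $\mathrm{Var}\,g_0\prec d^{-2}$.

The invariances also show that $\mathbb Eg_2$ is a multiple of $I-\mathbf 1\mathbf 1^\top/n$. By Gaussian integration by parts, its trace is $\mathbb E\langle z-rA,\nabla g\rangle$. Using (10) with $P(x)=x$, and Lemma 1, this trace is $O_\prec(1+nd^{-m/2}+\sqrt{n/d})$. Together with (14), this gives

$$\mathbb E|g_2|^2\prec nd^{-m}+1/d\le2d^{-1/2}.$$

The terms $j=0$, $j=1$, $j=2$ and $j\ge3$ of (13) are therefore each $O_\prec(d^{-3/2})$. This proves the variance bound.

Under both hypotheses, $n|\bar X|^2$ has mean $d$ and equals a $\chi^2_{d-1}$ variable plus a term bounded in probability. By (30) and (31),

$$\sqrt d\,\big(nT_0-\mathbb E_0[nT_0]\big)\ \Longrightarrow\ \mathcal N\big(0,\,2(1-\beta)^2\big)$$

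under both hypotheses. The limit has a continuous distribution function, so $T_0$ is blind. ∎
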